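# Minimax Rates for Semi-Supervised Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far unlabeled covariates can lower the detection threshold of a nonparametric two-sample test. The existing semi-supervised kernel test is calibrated asymptotically, and its guaranteed separation rate is the supervised one. We determine the minimax rate, with no logarithmic gaps, in two settings. When a predictor of the response is given, we find the rate for every distribution of its error. When the predictor must be learned from a Hölder class, we find the rate as an explicit function of both sample sizes, the noise level and the smoothness. Unlabeled data then improve the rate exactly when three explicit conditions hold. The improvement can be polynomial and can go beyond $n^{-1/2}$. The improved rates are attained by a kernel test that controls the type I error in finite samples, with no assumption on the covariates or the predictor.

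## 1 INTRODUCTION

Many studies compare two populations through a response that is expensive to measure, such as an expert's score or the output of a long simulation. Covariates that predict the response are often cheap. One would like to know how many measurements they can replace.

Without covariates the detection limit is known. Suppose that two densities on $\mathbb R^d$ differ by a function of Sobolev smoothness $\beta$. With $n$ observations per group, the smallest detectable $L_2$ distance has order $n^{-2\beta/(4\beta+d)}$. Tests based on the maximum mean discrepancy (MMD) of Gretton et al. (2012) attain it (Li and Yuan, 2024; Schrab et al., 2023).

Lee, Shekhar and Kim (2026) introduced the semi-supervised version of this problem. Their xssMMD test estimates a witness function from labeled responses and uses unlabeled covariates to reduce the variance of its evaluation. They prove that it is asymptotically at least as powerful as the cross-MMD test of Shekhar et al. (2022), and that it retains the supervised separation rate. They also observe that covariates need not be exchangeable under the null, and so they calibrate by a normal approximation.

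This leaves two basic questions. Can unlabeled data change the rate itself, and by how much? Can the best rate be reached with a finite-sample guarantee on the level? We answer both.

### 1.1 Contributions

**Optimal rate for every predictor.** For $\beta\ge d/2$, we characterize the minimax rate for each law of the prediction error (Theorem 2.2). We also show that tests which build the witness function from responses alone can lose a polynomial factor (Proposition 2.3).

**Optimal rate with a learned predictor.** Our main result, Theorem 3.3, gives the minimax rate when the response is a Hölder function of arbitrarily distributed covariates plus noise. It identifies when unlabeled data help. In one example, $N^{7/9}$ labels among $N$ observations give the same rate as labeling all of them.

**Finite-sample validity.** Our test has level $\alpha$ whenever the two response distributions agree (Theorem 2.1). It adapts to the unknown parameters at the cost of a factor $\log\log n$ (Corollary 3.4).

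### 1.2 Related Work

**Semi-Supervised Inference.** Correcting an average of predictions by labeled residuals is standard (Zhang et al., 2019; Angelopoulos et al., 2023). The latter paper also obtains finite-sample validity from concentration inequalities. Correcting both arguments of a quadratic statistic appears in Kim et al. (2025) for degenerate U-statistics and in Martinez-Taboada et al. (2023) for kernel treatment effects. We use these ideas together with the sample splitting of Shekhar et al. (2022). None of these works gives semi-supervised separation rates over smoothness classes.

**Surrogate Models.** Devroye et al. (2013) and Kohler and Krzyżak (2021) show that a fitted surrogate and additional inputs can speed up density estimation. Blanchet et al. (2023) find minimax rates for integration with regression-adjusted control variates, including under vanishing noise. These results concern estimation. A testing lower bound has an additional constraint, since the two response distributions must agree exactly under the null.

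**Minimax Testing.** Our lower bounds use the random-sign mixtures of Ingster (1987). The main new ingredient is a random regression function that acts like noise at the sampled covariates, while its fluctuations cancel exactly in the law of the response.

## 2 GENERAL SEMI-SUPERVISED KERNEL TEST

We first treat the case where a predictor is given. Section 3 then learns the predictor from the data.

**Problem Setting.** We observe four independent i.i.d. samples:

- *Labeled data*: $n$ copies of $(X,V)$ and $n$ copies of $(Y,W)$, with responses $X,Y\in\mathbb R^d$.
- *Unlabeled data*: $m\ge0$ copies of $V$ and $m$ copies of $W$.

Let $N=n+m$, and fix $\alpha,\delta>0$ with $\alpha+\delta<1$. A test is *valid* if it rejects with probability at most $\alpha$ under every pair of joint laws with $P_X=P_Y$.

Let $\mathcal S$ be the set of pairs of joint laws for which $X$ and $Y$ have densities bounded by $M$ and $\Delta=p_X-p_Y$ satisfies $\|\Delta\|_{H^\beta}\le M$. For $\mathcal P\subset\mathcal S$, the minimax separation is
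$$\rho^*(\mathcal P)=\inf\{\rho:\text{some valid test has power at least }1-\delta\text{ on }\mathcal P\cap\{\|\Delta\|_2\ge\rho\}\}.$$
Throughout, $M$ is a sufficiently large fixed constant, and statements about rates hold for all sufficiently large $n$. Implied constants never depend on the sample sizes, the noise level or the law of the prediction error.

Write $a_0=2\beta/(4\beta+d)$. Schrab et al. (2023) show that a permutation MMD test is valid and has power $1-\delta$ on $\mathcal S$ once $\|\Delta\|_2\ge Cn^{-a_0}$. Their aggregated test does so without knowing $\beta$ once $\|\Delta\|_2\ge C(n/\log\log n)^{-a_0}$.

### 2.1 Testing Procedure

Let the predictions $\widehat X$ and $\widehat Y$ be fixed functions of $V$ and $W$, with errors $R_X=|X-\widehat X|$ and $R_Y=|Y-\widehat Y|$. For a bandwidth $h$, let $\varphi_x$ be the density of $N(x,h^2I_d)$.

**Key idea.** The function $\varphi_X-\varphi_{\widehat X}$ is smaller than $\varphi_X$ by a factor of order $1\wedge R_X/h$. We use this reduction both in building the witness function and in evaluating it. Bad predictions may pile up in one place and inflate the variance, so we first screen out such places.

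**Test Construction.** In each group, split the labeled data into five blocks of size $n'=\lfloor n/5\rfloor\ge2$. One block is a pilot and two are labeled folds. Discard the responses of the last two blocks and add $\lfloor m/2\rfloor$ unlabeled observations to each. This gives two unlabeled folds of size $\asymp N$.

**1. Screening.** Partition $\mathbb R^d$ into a grid of cubes of side $h$, and take the first $n'\wedge\lceil h^{-d}\rceil$ pilot observations. Discard each cube containing the prediction of one of these observations whose error exceeds $h$. For any other observation, set $\kappa=0$ if its prediction lies in a discarded cube, and $\kappa=1$ otherwise. The groups are screened separately.

**2. Witness Function Estimation.** Let $\mathbb L_j$ and $\mathbb U_j$ denote averages over the $j$th labeled and unlabeled folds. For $j=1,2$, put
$$\widehat\Delta_j=\mathbb L_j(\varphi_X-\kappa\varphi_{\widehat X})+\mathbb U_j(\kappa\varphi_{\widehat X})-\mathbb L_j(\varphi_Y-\kappa\varphi_{\widehat Y})-\mathbb U_j(\kappa\varphi_{\widehat Y}).$$
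The witness function is $\widehat f(x)=\langle\widehat\Delta_1,\varphi_x\rangle$, with the inner product of $L_2(\mathbb R^d)$.

**3. Projection and Calibration.** The statistic $T=\langle\widehat\Delta_1,\widehat\Delta_2\rangle$ is a signed sum of four averages over the second folds, such as $\mathbb L_2\{\widehat f(X)-\kappa\widehat f(\widehat X)\}$. Let $k_i$ and $\widehat s_i^2$ be their sample sizes and unbiased sample variances. With $L=\log(8/\alpha)$, the test $\Psi_h$ rejects when
$$T>\sum_{i=1}^4\Bigg\{\sqrt{\frac{2L\widehat s_i^2}{k_i}}+\frac{10L\|\widehat f\|_\infty}{k_i-1}\Bigg\}.\tag{1}$$

### 2.2 Theoretical Analysis

We measure a prediction error $R\ge0$ by the following $K$-functional between $L_1$ and $L_2$:
$$\mathcal V_h(R)=\inf\Big\{h^{-d}\,\mathbb EA+\big(h^{-d}\,\mathbb EB^2\big)^{1/2}:\ A,B\ge0,\ A+B\ge1\wedge R^2/h^2\Big\}.$$
The random variable $A$ accounts for rare errors and $B$ for widespread ones. Define
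$$\Gamma(h,\mathcal V)=\frac{\mathcal V}{n}+\frac1{Nh^{d/2}}+\frac1{n^2h^d}.\tag{2}$$

**Theorem 2.1.** *For any predictors, $\Psi_h$ has the following properties.*

**Level.** *The test is valid.*

**Power.** *Let $n^{-1/d}\le h\le1$ and $\mathcal V=\mathcal V_h(R_X)+\mathcal V_h(R_Y)$. There is a constant $C$, not depending on $\alpha$, such that the power is at least $1-\delta$ under every law in $\mathcal S$ with*
$$\|\Delta\|_2^2\ge C\{h^{2\beta}+L^2\Gamma(h,\mathcal V)\}.$$

This bound cannot be improved for any error law. Let $\mathcal P(R)$ consist of the laws in $\mathcal S$ whose covariates are the predictions themselves and whose errors $R_X,R_Y$ are stochastically dominated by $R$.

**Theorem 2.2.** *Let $\beta\ge d/2$. For every $R$ and every $m\ge0$,*
$$\rho^*(\mathcal P(R))\asymp h_*^\beta,\qquad\text{where }h_*\text{ is the unique solution of }h^{2\beta}=\Gamma(h,\mathcal V_h(R)).$$
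*The test $\Psi_{h_*}$ attains this rate.*

For example, if the errors are bounded by $\sigma$, the rate is
$$n^{-a_0}\wedge\Big\{N^{-a_0}+(\sigma^2/n)^{\frac{2\beta}{4\beta+d+4}}+n^{-\frac{2\beta}{2\beta+d}}\Big\}.\tag{3}$$
The last term remains even for perfect predictions. It is the cost of validity, since $n$ labels cannot exclude wrong predictions on a set of probability of order $1/n$.

We next compare with the design of xssMMD. A *supervised-witness test* first computes a bounded function $\widehat f$ from $n$ responses per group. On an independent semi-supervised sample, it then applies any level $\alpha$ test of the hypothesis $\mathbb E\widehat f(X)=\mathbb E\widehat f(Y)$. The xssMMD test has this form, except that its second stage is calibrated asymptotically.

**Proposition 2.3.** *Let $\beta\ge d/2$ and $R\equiv\sigma$, where $n^{-(d+2)/(4\beta)}\le\sigma\le n^{-2/(4\beta+d)}$. For any $m$, every supervised-witness test needs separation $\gtrsim(\sigma/n)^{2\beta/(4\beta+d+2)}$ to have power $1-\delta$ on $\mathcal P(R)$.*

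For $\beta>d/2$ and large $m$, this exceeds (3) by a power of $n$ whenever $\sigma$ is polynomially below its upper limit. The covariates are therefore needed in the witness function as well.

## 3 SEMI-SUPERVISED TEST WITH A LEARNED PREDICTOR

We now suppose that no predictor is supplied.

**Assumption 3.1** (Regression Model). The covariates lie in $[0,1]^q$. There is a function $g_X$ with $\|g_X\|_{C^\gamma}\le M$ and $\mathbb E[|X-g_X(V)|^4\mid V]\le\sigma^4$. The same holds for $(Y,W)$ with a possibly different function $g_Y$.

The covariate laws are unrestricted and may differ between groups. Let $\mathcal P(\gamma,\sigma)$ be the set of laws in $\mathcal S$ satisfying this assumption, and let $D=q/\gamma$.

### 3.1 Testing Procedure

Reserve half of the labeled data for training, and fix a degree $K\ge\lceil\gamma\rceil-1$. Let $r$ be the dimension of the space of polynomials of degree at most $K$ on $\mathbb R^q$. Consider the dyadic subcubes of $[0,1]^q$ of generations $0,\dots,\lceil\log_2n\rceil$.

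A cube $Q\ni v$ is *usable for $v$* if there are weights on the training covariates in $Q$ with $\sum_i|w_i|\le r+2$ and
$$\sum_iw_iP(V_i)=P(v)\quad\text{for every polynomial }P\text{ of degree at most }K.$$
Take the smallest usable cube and the admissible weights of least Euclidean norm, and predict $\sum_iw_iX_i$. If no cube is usable, predict $0$. We then apply $\Psi_h$ to the remaining data.

**Lemma 3.2.** *Under Assumption 3.1, the error at a new observation satisfies $R_X\le R_1+R_2$, where $\mathbb ER_1^D\lesssim1/n$ and $\mathbb ER_2^4\lesssim\sigma^4$. The expectations include the training data.*

The predictor is a form of local polynomial reproduction (Wendland, 2004). Its rate is familiar for uniform designs (Krieg and Sonnleitner, 2024). We include a proof because we need it for arbitrary designs.

### 3.2 Theoretical Analysis

With $\bar D=D\vee2$, define
$$a=\begin{cases}\dfrac{2\beta(D+2)}{D(4\beta+d+4)}&\text{if }D\ge4,\\[2ex]\dfrac{3\beta}{4\beta+d+D}&\text{if }D<4\text{ and }2\beta\le d+D,\\[2ex]\dfrac{\beta(\bar D+2)}{2(\beta\bar D+d+D)}&\text{if }D<4\text{ and }2\beta>d+D.\end{cases}$$

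**Theorem 3.3.** *Let $q>d$ and $D>d\wedge(2d-4\beta)$. For all $m\ge0$ and $\sigma\ge0$,*
$$\rho^*(\mathcal P(\gamma,\sigma))\asymp n^{-a_0}\wedge\Big\{N^{-a_0}+(\sigma^2/n)^{\frac{2\beta}{4\beta+d+4}}+n^{-a}\Big\}.\tag{4}$$
*The lower bound holds even for tests that have level $\alpha$ only under the null laws in $\mathcal P(\gamma,\sigma)$.*

Given $q>d$, the condition on $D$ is automatic if $\beta\ge d/2$, and also if $\gamma\le1$. The last sentence of the theorem shows that, in this model, validity without assumptions costs nothing in the rate.

**When Unlabeled Data Help.** Since $a>a_0$ exactly when $D<2\beta+d/2$, the minimax separation is $o(n^{-a_0})$ if and only if
$$m/n\to\infty,\qquad\sigma=o\big(n^{-2/(4\beta+d)}\big),\qquad q/\gamma<2\beta+d/2.$$
The last two conditions say that the response can be predicted at a finer scale than the bandwidth of the best supervised test. In particular, no test improves the rate when $m\asymp n$ or when $\sigma>0$ is fixed.

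When the conditions hold, the gain can be large. Take a scalar response that is a Lipschitz function of two covariates, with $\beta=2$. The supervised rate is $n^{-4/9}$, whereas (4) equals $N^{-4/9}+n^{-4/7}$ up to constants. Thus $n\asymp N^{7/9}$ labels are necessary and sufficient to match a fully labeled sample.

**The Three Regimes.** For $D\ge4$, the hardest alternatives move a constant fraction of the responses by the typical prediction error $n^{-1/D}$. For $D<4$, they affect a small subpopulation made of many rare covariate clusters. Its responses fill many cubes of side $h$ in the second case, and a bounded number of cubes in the third.

**Corollary 3.4.** *Run $\Psi_h$ for all dyadic $h$ allowed by Theorem 2.1, dividing the level $\alpha/2$ equally among them. Run the aggregated test of Schrab et al. (2023) at level $\alpha/2$, and reject if any of these tests rejects. This test is valid and attains the rates of Theorems 2.2 and 3.3 within a factor $O(\log\log n)$. It requires no knowledge of $\beta$, $M$, $R$ or $\sigma$, and only an upper bound on $\gamma$.*

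## 4 DISCUSSION

We have determined how much unlabeled covariates can improve the rate of smooth two-sample testing, and shown that the full improvement is compatible with finite-sample validity.

Some cases remain open. Theorem 2.2 does not cover $\beta<d/2$. Theorem 3.3 does not cover $q\le d$, or the region $D\le d\wedge(2d-4\beta)$, where the densities are rough and the regression functions are very smooth. Its lower bound uses singular covariate laws, so faster rates may be possible for regular designs. Finally, the constants in (1) are conservative, and we have not studied the test numerically.

# Supplementary Materials

## A Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $e_1$ for the first coordinate vector, and $\psi(x)=x\wedge\sqrt x$. With the unitary Fourier transform, $\|f\|_{H^\beta}^2=\int(1+|\omega|^2)^\beta|\mathcal Ff(\omega)|^2d\omega$. The norm $\|g\|_{C^\gamma}$ bounds all derivatives up to order $\lceil\gamma\rceil-1$, and the Hölder constants of exponent $\gamma+1-\lceil\gamma\rceil$ of the highest ones.

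**Properties of $\mathcal V_h$.** Put $Z=1\wedge R/h$. Conditioning $A$ and $B$ on $R$ shows that $\mathcal V_h(R)$ depends only on the law of $R$. By coupling, it is monotone under stochastic domination. The definition also gives, for $h'\le h$,
$$\mathcal V_h(R_1+R_2)\le2\mathcal V_h(R_1)+2\mathcal V_h(R_2),\qquad\mathcal V_h\le\mathcal V_{h'}\le(h/h')^{d+2}\mathcal V_h.\tag{5}$$
For $h\le1$, it gives
$$h^{-d/2}\,\mathbb EZ^2\le\mathcal V_h\le h^{-d/2}(\mathbb EZ^4)^{1/2}.\tag{6}$$
Every admissible pair satisfies $Z^4\le2(1\wedge A)^2+2B^2\le2A+2B^2$. Since $\mathbb P(R>h)\le\mathbb EZ^4$, it follows that
$$h^{-d}\,\mathbb EZ^4\le2(\mathcal V_h+\mathcal V_h^2),\qquad\psi\big(h^{-d}\,\mathbb P(R>h)\big)\le4\mathcal V_h.\tag{7}$$

**Conventions for Lower Bounds.** It suffices to give priors on the null and on the separated alternative whose mixture laws for the data have total variation distance below $1-\alpha-\delta$. The constants $c_0,c_1$ are small and fixed. The constant $c$ is chosen small at the end, and implied constants do not depend on it.

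Fix a smooth density $p_0$ supported in $[-11,11]^d$ that is a positive constant on $[-10,10]^d$. Fix a smooth $\phi\ge0$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\phi(\cdot-i)=1$. Then $\phi\le1$, $\phi(0)=1$ and $\int\phi=1$. For $h\le1$ and distinct centers $x_j\in4h\mathbb Z^d\cap[0,4]^d$, define the densities
$$\Phi_j(x)=h^{-d}\prod_{l=1}^d\phi\big((x_l-x_{j,l})/h\big).$$
Each alternative below satisfies $\|\partial^\iota\Delta\|_2\lesssim h^{-|\iota|}\|\Delta\|_2$ for all derivatives of order $|\iota|\le\lceil\beta\rceil$. Interpolation gives $\|\Delta\|_{H^\beta}\lesssim h^{-\beta}\|\Delta\|_2$. Hence the Sobolev constraint holds whenever $\|\Delta\|_2^2\lesssim ch^{2\beta}$.

## B Proof of Main Results

### B.1 Proof of Theorem 2.1

**Step 1: Level.** We use Theorem 4 of Maurer and Pontil (2009). It concerns $k\ge2$ i.i.d. variables in an interval of length $\ell$, with unbiased sample variance $\widehat s^2$. With probability at least $1-\alpha'$, their mean exceeds its expectation by at most
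$$\sqrt{2\widehat s^2\log(2/\alpha')/k}+7\ell\log(2/\alpha')/\{3(k-1)\}.$$
Condition on the pilots and the first folds. The terms involving $\kappa$ cancel in expectation, so $T$ has mean $\mathbb E\widehat f(X)-\mathbb E\widehat f(Y)=0$ under the null. Apply the inequality to each of the four signed averages, with $\ell=4\|\widehat f\|_\infty$ and $\alpha'=\alpha/4$.

**Step 2: Two Moment Bounds.** Let $\bar\varphi_x(z)=h^{-d}e^{-|z-x|/h}$. For a measure $\nu$, let $\|\nu\|_h=h^{-d}\{\sum_Q\nu(Q)^2\}^{1/2}$, with the sum over the screening cubes. Suppose that a random function satisfies
$$|\xi|\lesssim Z_1\bar\varphi_{P_1}+Z_2\bar\varphi_{P_2}$$
for random points $P_i$ and weights $Z_i\in[0,1]$. Put $\nu=\mathbb E[Z_1^2\delta_{P_1}+Z_2^2\delta_{P_2}]$, and let $\bar\xi$ be the centered mean of $k$ independent copies of $\xi$. We claim that
$$\|\mathbb E\,\xi\otimes\xi\|_{\rm HS}\lesssim\|\nu\|_h,\qquad\mathbb E\sup_x\langle\bar\xi,\varphi_x\rangle^4\lesssim\frac{\|\nu\|_h^2}{(kh^d)^2}+\frac{h^{-d}\,\mathbb E(Z_1^4+Z_2^4)}{(kh^d)^3}.\tag{8}$$

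The triangle inequality in the exponent gives
$$\langle\bar\varphi_x,\bar\varphi_{x'}\rangle^2+h^d\langle\bar\varphi_x^2,\bar\varphi_{x'}^2\rangle\lesssim h^{-2d}e^{-|x-x'|/h}.$$
The integral of the right side against $\nu\otimes\nu$ is $\lesssim\|\nu\|_h^2$, because $2\nu(Q)\nu(Q')\le\nu(Q)^2+\nu(Q')^2$. The squared Hilbert–Schmidt norm in (8) equals $\mathbb E\langle\xi,\xi'\rangle^2$ for an independent copy $\xi'$, so the first bound follows. We also obtain $\int\{\mathbb E\xi(z)^2\}^2dz\lesssim h^{-d}\|\nu\|_h^2$.

For the second bound, Hölder's inequality gives $\langle\bar\xi,\varphi_x\rangle^4\lesssim h^{-d}\|\bar\xi\|_4^4$. Now integrate
$$\mathbb E\bar\xi(z)^4\lesssim k^{-2}\{\mathbb E\xi(z)^2\}^2+k^{-3}\,\mathbb E\xi(z)^4$$
and use $\|\bar\varphi_x\|_4^4\lesssim h^{-3d}$.

**Step 3: Effect of Screening.** Consider the first group, with $R=R_X$, $Z=1\wedge R/h$ and $\eta=\mathbb P(R>h)$. The second group is treated identically. Put
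$$g_Q=\mathbb P(\widehat X\in Q,R\le h)\le M(3h)^d,\qquad b_Q=\mathbb P(\widehat X\in Q,R>h).$$
Since $nh^d\ge1$, screening uses $k_0\asymp h^{-d}$ observations. A cube is discarded with probability at most $k_0b_Q$, and kept with probability at most $e^{-k_0b_Q}$. Averaging over the pilot,
$$\mathbb P(\kappa=0)\le\eta+\sum_Qg_Qk_0b_Q\lesssim\eta,\qquad\mathbb E\sum_{Q\text{ kept}}b_Q^2\le\sum_Qb_Q^2e^{-k_0b_Q}\le\frac\eta{k_0}\lesssim\eta h^d.$$
By Markov's inequality, with probability $1-\delta/2$ the realized pilots of both groups satisfy these bounds with larger constants. Fix such pilots.

The measure $\mathbb E[\kappa\mathbf 1\{R>h\}\delta_{\widehat X}]$ has mass at most $\eta$, and its squared cube masses sum to $O(\eta h^d)$. The measure $\mathbb E[(1-\kappa)\delta_X]$ has mass $O(\eta)$ and density at most $M$. Both therefore have norm $\lesssim\psi(\eta/h^d)\lesssim\mathcal V$, by (7).

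For admissible $A,B$, we have $\|\mathbb E[A\delta_X]\|_h\le h^{-d}\,\mathbb EA$. Cauchy–Schwarz on each cube gives $\|\mathbb E[B\delta_X]\|_h^2\le Mh^{-d}\,\mathbb EB^2$. Hence $\|\mathbb E[Z^2\delta_X]\|_h\lesssim\mathcal V$.

When $R\le h$, the mean value theorem gives $|\varphi_X-\varphi_{\widehat X}|\lesssim Z\bar\varphi_X$. Step 2 thus applies to the labeled summand $\varphi_X-\kappa\varphi_{\widehat X}$ with
$$(Z_1,P_1)=(Z\vee(1-\kappa),X),\qquad(Z_2,P_2)=(\kappa\mathbf 1\{R>h\},\widehat X).$$
For this summand, $\|\nu\|_h\lesssim\mathcal V$ and $h^{-d}\,\mathbb E(Z_1^4+Z_2^4)\lesssim\mathcal V+\mathcal V^2$. For the unlabeled summand $\kappa\varphi_{\widehat X}$, take $(Z_1,P_1)=(\kappa,\widehat X)$ and $Z_2=0$. Then
$$\|\nu\|_h^2=h^{-2d}\sum_{Q\text{ kept}}(g_Q+b_Q)^2\lesssim h^{-d}.$$

**Step 4: Power.** Write $\Gamma=\Gamma(h,\mathcal V)$, $\Delta_h=\varphi_0*\Delta=\mathbb E\widehat\Delta_j$ and $\mu=\|\Delta_h\|_2$. Let $\Sigma=\sum_{i=1}^4k_i^{-1}\mathbb E\,\xi_i\otimes\xi_i$, where the $\xi_i$ are the four summands. The covariance operator $\Sigma_0$ of $\widehat\Delta_j$ satisfies $0\preceq\Sigma_0\preceq\Sigma$, and (8) gives $\|\Sigma\|_{\rm HS}\lesssim\Gamma$. By independence of the folds,
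$$\operatorname{Var}(T)=2\langle\Delta_h,\Sigma_0\Delta_h\rangle+\|\Sigma_0\|_{\rm HS}^2,\qquad\mathbb E\sum_i\frac{\widehat s_i^2}{k_i}\le\langle\Delta_h,\Sigma\Delta_h\rangle+\operatorname{tr}(\Sigma\Sigma_0).$$
Both are $\lesssim\mu^2\Gamma+\Gamma^2$, and $\mathbb ET=\mu^2$.

Let $f=\mathbb E\widehat f$ and $\epsilon=1/(nh^d)\le1$. Then $\|f\|_\infty\lesssim\mu h^{-d/2}\le n\mu\sqrt\Gamma$. By (8),
$$\mathbb E\|\widehat f-f\|_\infty^4\lesssim\epsilon^2\mathcal V^2+\epsilon^3\mathcal V+\epsilon^2\Big(\frac n{Nh^{d/2}}\Big)^2\lesssim(n\Gamma)^4.$$
By Markov's inequality, with probability $1-\delta/2$ the left side of (1) minus the right side is at least $\mu^2-C'L(\mu\sqrt\Gamma+\Gamma)$. This is positive once $\mu^2\ge C''L^2\Gamma$. Finally,
$$\mu^2=\int e^{-h^2|\omega|^2}|\mathcal F\Delta|^2\ge e^{-1}\int_{|\omega|\le1/h}|\mathcal F\Delta|^2\ge e^{-1}\big(\|\Delta\|_2^2-M^2h^{2\beta}\big).\qquad\square$$

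### B.2 Proof of Theorem 2.2

By (5), the map $h\mapsto\Gamma(h,\mathcal V_h(R))$ is continuous and decreasing, so $h_*$ is well defined. The last term of (2) gives $h_*\ge n^{-2/(2\beta+d)}\ge n^{-1/d}$, and (6) gives $h_*\le1/2$ for large $n$. The upper bound now follows from Theorem 2.1.

We prove one lower bound for each term of (2). Steps 1 and 2 hold for every $\beta>0$.

**Step 1: Prediction Error.** We show that, for $h\le1$,
$$\mathcal V_h(R)\ge1/(nh^d)\quad\Longrightarrow\quad(\rho^*)^2\gtrsim h^{2\beta}\wedge\{\mathcal V_h(R)/n\}.\tag{9}$$
Let $z(u)$, $u\in(0,1]$, be the nonincreasing rearrangement of $1\wedge R/h$. For $j\le\lceil h^{-d}\rceil$, put
$$I_j=((j-1)h^d,jh^d]\cap(0,1],\qquad v_j=h^{-d}\int_{I_j}z^2.$$
On $I_j$ with $j\ge2$, we have $z^2\le v_{j-1}$. Taking $A=z^2\mathbf 1_{I_1}$ and $B=z^2-A$ therefore shows that $\mathcal V_h(R)\le2|v|$.

For a vector $\tau$, generate $(X,V)$ as follows. With probability $c_1$, draw $u$ uniformly and find $j$ with $u\in I_j$. Given $u$, independently draw $V\sim\Phi_j$ and a sign $\varepsilon$ with mean $\tau_jz(u)$, and set
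$$X=V+\varepsilon hz(u)e_1.$$
This component contributes a density of at most $c_1$ to $X$. With the remaining probability, take $X=V$ from the fixed law that makes $p_X=p_0$ when $\tau=0$. Let $(Y,W)$ have the law with $\tau=0$.

The errors are dominated by $R$, and $P_V$ does not depend on $\tau$. Moreover,
$$\Delta=c_1\sum_j\tau_j\Delta_j,\qquad\Delta_j=\frac12\int_{I_j}z(u)\{\Phi_j(\cdot-hz(u)e_1)-\Phi_j(\cdot+hz(u)e_1)\}\,du.$$
The $\Delta_j$ are supported in the cubes $x_j+[-2h,2h]^d$, whose interiors are disjoint. The mean value theorem gives $\|\partial^\iota\Delta_j\|_2\lesssim h^{d/2-|\iota|}v_j$. Conversely, $\int\Delta_j(x)(x_1-x_{j,1})h^{-1}dx=h^dv_j$, so Cauchy–Schwarz gives $\|\Delta_j\|_2\gtrsim h^{d/2}v_j$.

Take $\tau=\vartheta\omega$ with independent uniform signs $\omega_j$, where
$$\vartheta^2h^d|v|^2=c\,(h^{2\beta}\wedge|v|/n).$$
Then $\|\Delta\|_2^2\asymp c\,(h^{2\beta}\wedge|v|/n)$ and $\vartheta^2\le c/(nh^d|v|)\le2c$.

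Reveal the component and $(u,\varepsilon)$ for each labeled observation. The likelihood ratio of one observation against $\tau=0$ is $1+\varepsilon\tau_jz(u)$ on the first component and $1$ on the second. With $\omega'$ an independent copy of $\omega$, the mixture satisfies
$$1+\chi^2=\mathbb E\Big(1+c_1\vartheta^2h^d\sum_j\omega_j\omega_j'v_j\Big)^n\le\exp\big(n^2\vartheta^4h^{2d}|v|^2/2\big)\le e^{c^2/2}.$$
This proves (9).

**Step 2: Total Sample Size.** Use the same response laws with $z\equiv1$, but set $V=X$ and $W=Y$. The data then consist of $N$ responses per group. The calculation of Step 1, with $N$ in place of $n$ and $h=N^{-2/(4\beta+d)}$, gives $\rho^*\gtrsim N^{-a_0}$.

**Step 3: Validity.** This step uses a contamination argument in the manner of Bahadur and Savage (1956). Let $h=h_*$ and $Y=W\sim p_0$. Let $V$ have density $p_0+(c/n)(\Phi_1-\Phi_2)$, which is nonnegative because $nh^d\ge1$.

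Under the alternative, set $X=V$. Under the null, couple $X\sim p_0$ to $V$ so that $\mathbb P(X\ne V)\le c/n$. The two laws of the data differ by at most $c$ in total variation. Also $\|\Delta\|_2^2\asymp c^2/(n^2h^d)\le c^2h^{2\beta}$. Hence $(\rho^*)^2\gtrsim1/(n^2h^d)$.

At $h_*$, the largest term of (2) is at least $h_*^{2\beta}/3$. If it is the first term, the hypothesis of (9) holds. If it is the second, then $h_*^\beta\lesssim N^{-a_0}$. If it is the third, Step 3 applies. In each case $\rho^*\gtrsim h_*^\beta$. $\square$

### B.3 Proof of Proposition 2.3

Round $(\sigma/n)^{2/(4\beta+d+2)}$ up to the nearest reciprocal $h$ of an integer, and put $z=\sigma/h$. The assumed range of $\sigma$ gives $h^{d/2}\lesssim z\le1$ and $nh^d\ge1$. Use the family in Step 1 of B.2, with $\tau=\vartheta\omega$ and $\vartheta^2=c/(nh^{d/2}z^3)$. Then $(\vartheta z)^2\lesssim c$ and $\|\Delta\|_2^2\asymp\vartheta^2z^4\asymp ch^{2\beta}$.

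Given the first-stage responses, the $\omega_j$ are independent, since the $\Delta_j$ have disjoint supports. Let $\bar\omega$ be their posterior mean. The response densities are bounded below on these supports, so flipping one sign gives Kullback–Leibler divergence $\lesssim n\vartheta^2\|\Delta_j\|_2^2\lesssim h^{d/2}z$. This also bounds the mutual information between $\omega_j$ and the responses. Pinsker's inequality then gives $\mathbb E\bar\omega_j^2\lesssim h^{d/2}z$.

Let $w$ be the unit vector proportional to $(\int\widehat f\Delta_j)_j$, or any unit vector if this vanishes. Then
$$\mathbb E\langle\omega,w\rangle^2\le1+\mathbb E|\bar\omega|^2\lesssim h^{-d/2}z.$$
Hence $\mathcal K=nh^d\vartheta^2z^2\langle\omega,w\rangle^2$ has mean $O(c)$, and $\mathcal K\le\sqrt c$ with probability $1-O(\sqrt c)$.

On this event, put $\tau'=\vartheta(\omega-\langle\omega,w\rangle w)$. All the sign means $\tau_jz$ and $\tau_j'z$ lie in $[-1/2,1/2]$. The law with parameter $\tau'$ satisfies $\mathbb E\widehat f(X)=\mathbb E\widehat f(Y)$. The second-stage data under $\tau$ and $\tau'$ have divergence $O(\mathcal K)$. By Pinsker's inequality, the average power is at most $\alpha+O(c^{1/4})<1-\delta$. $\square$

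### B.4 Proof of Lemma 3.2

Let $\ell$ be the side of the selected cube, with $\ell=1$ if there is none. Since the weights reproduce the Taylor polynomial of $g_X$ at $V$,
$$R_X\le C\ell^\gamma+\Big\{|X-g_X(V)|+\sum_i|w_i||X_i-g_X(V_i)|\Big\}=:R_1+R_2.$$
The weights depend only on covariates, so Minkowski's inequality gives $\mathbb ER_2^4\lesssim\sigma^4$. It remains to show that $\mathbb E\ell^q\lesssim1/n$.

Either the selected cube has the last generation, or its child containing $V$ is unusable, or the root is unusable. Thus
$$\ell^q\le\frac1n+2^q\sum_{Q\ni V,\ Q\text{ unusable}}\operatorname{vol}(Q).$$
Pool $V$ with the training covariates. Let $\nu_Q$ count the pooled points in $Q$ for which $Q$ is unusable when all other points serve as training data. By exchangeability, it suffices to prove the deterministic bound $\sum_Q\nu_Q\operatorname{vol}(Q)\lesssim1$. We do so in three steps.

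*Claim (i): $\nu_Q\le r$.* Among the monomial feature vectors of the points in $Q$, choose a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. This is the barycentric spanner argument of Awerbuch and Kleinberg (2008). Only the basis points can contribute to $\nu_Q$.

*Claim (ii): for a constant $j_0$, we have $\nu_Q=0$ if all descendants of $Q$ that are $j_0$ generations down contain a point.* After one point is removed, every descendant $j_0-1$ generations down still contains a point. By equivalence of norms on polynomials, the oscillation of $P$ on such a descendant is at most $\frac12\sup_Q|P|$ when $j_0$ is large. Hence $\sup_Q|P|$ is at most twice the maximum of $|P|$ over the remaining points. The Hahn–Banach theorem gives reproducing weights with $\sum_i|w_i|\le2$.

*Claim (iii): the cubes with $\nu_Q>0$ have bounded total volume.* Each such $Q$ contains a point and has an empty descendant $Q'$ that is $j_0$ generations down. Along the chain of dyadic cubes containing any location, an empty cube is followed only by empty cubes. So each location lies in $Q'$ for at most $j_0$ such cubes $Q$. Therefore $\sum\operatorname{vol}(Q)=2^{qj_0}\sum\operatorname{vol}(Q')\le j_02^{qj_0}$. $\square$

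### B.5 Proof of Theorem 3.3

**Step 1: The Critical Bandwidths.** Put $\Lambda=1/(nh^{d+D})$ and
$$G_0(h)=\begin{cases}h^{-d/2}(nh^D)^{-2/D}&\text{if }D\ge4,\\\Lambda^{1/2}\wedge\Lambda^{2/\bar D}&\text{if }D<4,\end{cases}\qquad G(h)=h^{-d/2}\wedge G_0(h).$$
Define
$$h_0=n^{-\frac2{4\beta+d}},\qquad h_N=N^{-\frac2{4\beta+d}},\qquad h_\sigma=(\sigma^2/n)^{\frac2{4\beta+d+4}},\qquad h_1=n^{-a/\beta}.$$
Substitution shows that $nh_1^{2\beta}=G_0(h_1)$. The rate (4) has the order of $\{h_0\wedge(h_N\vee h_\sigma\vee h_1)\}^\beta$. We record three facts.

(a) We have $h_1<h_0$ if and only if $D<2\beta+d/2$, and in that case $h_1>n^{-1/D}$. Indeed, $h^{d/2}G_0(h)$ is strictly decreasing and equals one at $n^{-1/D}$, while $nh^{2\beta+d/2}$ is increasing and equals one at $h_0$. If $D\le d$, our assumption gives $4\beta+D>2d$, which implies $D<2\beta+d/2$.

(b) If $h_1<h_0$, then $a/\beta<1/d$, so $nh_1^d$ is a positive power of $n$. For $D>d$ this follows from (a). For $D\le d$, consider the three cases defining $a$. The first requires $4\beta>d+4(d-D)/D$ and the second requires $4\beta>2d-D$; both follow from $4\beta+D>2d$. The third follows from $2\beta>d$.

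(c) For $n^{-1/d}\le h\le1$, we have $G(h)\ge1\wedge\Lambda\ge1/(nh^d)$. For $D\ge4$, this uses $G(h)\ge h^{-d/2}\wedge\Lambda^{1/2}$.

**Step 2: Upper Bound.** Let $Z=1\wedge R_1/h$, with $R_1$ from Lemma 3.2. Then $h^{-d}\,\mathbb EZ^D\lesssim\Lambda$. We bound $\mathcal V_h(R_1)$ as follows.

- For $D\ge4$, use (6) and $\mathbb EZ^4\le(\mathbb EZ^D)^{4/D}$ to get the bound $G_0(h)$.
- For $D<4$, use (6) and $Z^4\le Z^D$ to get $\Lambda^{1/2}$.
- For $D\le2$, take $A=Z^2\le Z^D$ to get $\Lambda$.
- For $2<D<4$, take $A=Z^2\mathbf 1\{Z>\Lambda^{1/D}\}$ and $B=Z^2-A$. Then $A\le Z^D\Lambda^{2/D-1}$ and $B^2\le Z^D\Lambda^{4/D-1}$, which gives $\Lambda^{2/D}$.

Together with (5) and (6), these bounds give
$$\mathcal V_h(R_X)\lesssim G(h)+h^{-d/2}\sigma^2/h^2.$$
An admissible pair $(A,B)$ remains admissible conditionally on the training data. By Jensen's and Markov's inequalities, the same bound therefore holds conditionally for both groups, with probability $1-\delta/2$ and a larger constant.

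Let $h=h_N\vee h_\sigma\vee h_1$. If $h\ge h_0$, use the supervised test of Schrab et al. (2023). Otherwise, (b) shows that Theorem 2.1 applies, and (c) gives $\Gamma\lesssim h^{2\beta}$. That theorem, with $\delta/2$ in place of $\delta$, proves the upper bound.

**Step 3: Reduction of the Lower Bound.** An affine change of covariates changes Hölder norms by a constant factor, so we work on $[-12,12]^q$. Write $v=(v',v'')$ with $v'\in\mathbb R^d$.

Pad the covariates in Steps 1 and 2 of B.2 with zeros, and take $R\equiv\sigma$. Both the null and the alternative laws then belong to the model, with $g(v)=v'$. This gives $\rho^*\gtrsim h_N^\beta$.

If $h=h_0\wedge h_\sigma$ exceeds $h_1$, then (6), (b) and (c) give
$$\mathcal V_h(\sigma)=nh^{2\beta}\ge G(h_1)\ge1/(nh^d).$$
So (9) yields $\rho^*\gtrsim h^\beta$. It remains to prove that $\rho^*\gtrsim(h_0\wedge h_1)^\beta$ when $\sigma=0$.

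**Step 4: Choice of Scales.** From now on $h=h_0\wedge h_1$, so that $G(h)=nh^{2\beta}$. Choose a displacement $t\le h$ by
$$t=\begin{cases}n^{-1/D}&\text{if }h_1<h_0\text{ and }D\ge4,\\h\Lambda^{1/D}&\text{if }h_1<h_0,\ 2<D<4\text{ and }\Lambda<1,\\h&\text{otherwise.}\end{cases}$$
Let $\eta=1\wedge(t^{-D}/n)$. In each case $t$ is a negative power of $n$, and $(t/h)^2\psi(\eta/h^d)=G(h)$. Define
$$s=t^{1/\gamma},\qquad\lambda=h\vee\eta^{1/d},\qquad b=h\wedge(t+\lambda s),\qquad J=\lfloor\lambda/h\rfloor^d,\qquad\varrho=c_1\eta/\lambda^d.$$
We will perturb a subpopulation of mass $O(\eta)$ whose responses lie in a cube of side $O(\lambda)$. Its covariates form clusters of diameter $O(s)$, each mapped into a response cube of side $2b$.

Note that $t\le b\le h$, $\varrho\le c_1$ and $\varrho\sqrt J\asymp\psi(\eta/h^d)$. Put
$$\theta^2=\frac c{n\varrho h^d\sqrt J},\qquad k_*=s^{-q}(b/\lambda)^d.\tag{10}$$
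The denominator of $\theta^2$ has order $n\eta\wedge n\sqrt{\eta h^d}$, which is at least one. Indeed, $n\eta\ge1$, and either $nh^d\ge1$ by (b), or $\eta=1$ and $h=h_0$. Thus $\theta\le1$ for small $c$.

Also, $k_*$ is at least a positive power of $n$. If $b\ge\lambda s$, then $k_*\ge s^{d-q}$, and $q>d$. Otherwise $b=h$, and
$$k_*=t^{-D}\wedge\{h^d(t^{-D}\vee n)\}.$$
Here we use $h^dt^{-D}\ge h^{d-D}$ when $D>d$, and facts (a) and (b) when $D\le d$.

**Step 5: Maps That Perturb the Density Linearly.** Take the $J$ centers $x_j\in4h\{0,\dots,\lfloor\lambda/h\rfloor-1\}^d$. The *sites* of $x_j$ are the points $w\in b\mathbb Z^d$ with $|w-x_j|_\infty<2h$. Different centers have different sites. For a site $w$ of $x_j$, put
$$\pi_{w,l}(x_l)=\phi\Big(\frac{x_l-x_{j,l}}h\Big)\phi\Big(\frac{x_l-w_l}b\Big),\qquad\pi_w(x)=\prod_{l=1}^d\pi_{w,l}(x_l).$$
The partition of unity gives
$$\sum_{w\text{ site of }x_j}\pi_w=h^d\Phi_j.\tag{11}$$
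For an even integer $k\asymp k_*$, chosen in Step 6, let $\mu_w$ be the measure with density
$$\mu_w(u)=\frac\varrho k\,\mathbf 1\{|u_1-w_1|\le b\}\prod_{l\ge2}\pi_{w,l}(u_l).$$

For $|\xi|\le c_0$, we have $|t\xi\pi_{w,1}'|\le1/2$. So $x\mapsto x+t\xi\pi_{w,1}(x_1)e_1$ is a diffeomorphism preserving $w+[-b,b]^d$. Let $T_{w,\xi}$ be its inverse. By change of variables, the image of $\mu_w$ under $T_{w,\xi}$ has density
$$\mu_w+(\varrho/k)\,t\xi\,\partial_1\pi_w,\tag{12}$$
which is exactly affine in $\xi$. Moreover,
$$T_{w,\xi}(w+by)=w+by+tF_{w,\xi}(y_1)e_1.$$
Since $t\le b\le h$, the inverse function theorem shows that $F_{w,\xi}$ and each of its derivatives are uniformly bounded.

**Step 6: Realization by a Hölder Function.** We assign $k$ clusters to each site. Their centers $v_i$ will be $4s$-separated in the maximum norm, with $v_i''\in[2,10]^{q-d}$, and $|\lambda v_i'-w|_\infty\le t$ for the site $w$ of cluster $i$.

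- If $b\le16\lambda s$, set $v_i'=w/\lambda$. Color the sites by the residues of $w/b$ modulo $\lceil4\lambda s/b\rceil$. There are $\asymp(\lambda s/b)^d$ colors, and sites of one color have $4s$-separated values of $w/\lambda$. Divide a $4s$-grid of $[2,10]^{q-d}$ evenly among the colors. Each site takes its $v_i''$ from the share of its color.
- If $b>16\lambda s$, then $b\le2t$. Take the centers from a $4s$-grid of $(w/\lambda+[0,b/(2\lambda)]^d)\times[2,10]^{q-d}$. For different sites, these boxes are at least $8s$ apart.

In both cases each site has $\asymp k_*$ available centers, which fixes $k$.

We now define $P_V$. Choose cluster $i$, at site $w$, with probability equal to the mass of $\mu_w$. Draw $U=w+by$ from the normalized $\mu_w$, and set
$$V=v_i+s\,(r_0y,\ y_1,\ 0,\dots,0),\qquad r_0=1\wedge\frac b{\lambda s}.$$
With the remaining probability, set $V=(U,-1,0,\dots,0)$, where $U$ has density proportional to $p_0-k\sum_w\mu_w$. This function is nonnegative because $k\sum_w\mu_w\le3^dc_1$.

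Let $\chi$ be smooth, equal to one on $[-1,1]^q$, and supported in $(-2,2)^q$. Given parameters $|\xi_i|\le c_0$, define
$$g(v)=\{\lambda+(1-\lambda)\phi(v_{d+1}+1)\}\,v'+\sum_i(\chi H_i)\Big(\frac{v-v_i}s\Big),$$
$$H_i(z)=w-\lambda v_i'+(b-\lambda s)_+\,z'+tF_{w,\xi_i}(z_{d+1})e_1.$$
Since $(b-\lambda s)_+\le t$, each $\chi H_i$ and its derivatives are $O(t)=O(s^\gamma)$. The summands have disjoint supports, so $\|g\|_{C^\gamma}$ is bounded by a constant depending only on $d,q,\gamma$.

Put $X=g(V)$. Substitution shows that $X=T_{w,\xi_i}(U)$ on cluster $i$, and $X=U$ off the clusters. Let $\bar\xi_w$ be the mean of the $k$ parameters at site $w$. By (12),
$$p_X=p_0+\varrho t\sum_w\bar\xi_w\,\partial_1\pi_w.\tag{13}$$
The law of $V$ does not depend on $\xi$. Let $(Y,W)$ have the law with $\xi=0$.

**Step 7: The Two Priors.** Let the $\zeta_i$ be i.i.d. with density proportional to $(1-x^2)_+^{12}$, and let $\bar\zeta_w$ be their mean at site $w$. Let the $\omega_j$ be independent uniform signs. For cluster $i$ at a site $w$ of $x_j$, set
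$$\xi_i=\frac{c_0}3\big(\zeta_i-\bar\zeta_w+\theta\omega_j\varsigma_i\big).$$
Under the null prior, the $\varsigma_i$ are fixed signs with sum zero at each site. Then $p_X=p_Y$ exactly, by (13).

Under the alternative prior, all $\varsigma_i=1$. By (11) and (13), $\Delta=(c_0/3)\varrho t\theta h^d\sum_j\omega_j\partial_1\Phi_j$. By (10),
$$\|\Delta\|_2^2\asymp\varrho^2t^2\theta^2Jh^{d-2}=\frac cn\Big(\frac th\Big)^2\varrho\sqrt J\asymp\frac{cG(h)}n=ch^{2\beta}.$$
Both priors are therefore supported in $\mathcal P(\gamma,0)$, and the alternatives have the required separation.

**Step 8: Indistinguishability.** Let $\mathrm H$ denote the Hellinger distance between laws. For a vector $\zeta$ of the variables above, a fixed vector $\tau$ and an independent uniform sign $\omega$, we claim that
$$\mathrm H(\zeta+\omega\tau,\zeta)\lesssim|\tau|^2,\tag{14}$$
uniformly in the dimension.

Let $f$ be the density of $\zeta$, and let $f_\pm=f(\cdot\mp\tau)$. Pointwise,
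$$0\le\sqrt{\frac{f_++f_-}2}-\frac{\sqrt{f_+}+\sqrt{f_-}}2\le\frac12\big(f_+^{1/4}-f_-^{1/4}\big)^2.$$
Both $f^{1/2}$ and $f^{1/4}$ are twice continuously differentiable. With $S=\partial_\tau\log f$, Taylor's formula gives
$$\mathrm H\lesssim\|\partial_\tau^2f^{1/2}\|_2+\|\partial_\tau f^{1/4}\|_4^2\lesssim(\mathbb ES^4)^{1/2}+\{\mathbb E(\partial_\tau S)^2\}^{1/2}.$$
Here $S=\sum_i\tau_i\ell(\zeta_i)$ and $\partial_\tau S=\sum_i\tau_i^2\ell'(\zeta_i)$, where $\ell(x)=-24x/(1-x^2)$. The variable $\ell(\zeta_i)$ is centered with finite fourth moment, and $\ell'(\zeta_i)$ has finite second moment. This proves (14).

Each cluster has mass at most $\varrho(2b)^d/k\le Cc_1\eta t^D\le Cc_1/n$, where $C$ does not depend on $c_1$. Choose $c_1$ so that each site receives at most $k/20$ labeled observations in expectation. The binomial tail bound shows that it receives more than $k/2$ with probability at most $e^{-k/2}$. There are polynomially many sites, and $k$ grows as a power of $n$. So with probability $1-o(1)$, no site receives more than $k/2$.

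Condition on all covariates, whose law is the same under both priors, and assume this event. The labeled responses of the first group are a fixed function of the parameters $\xi_i$ of the sampled clusters.

Let $O$ be the set of sampled clusters at a site, and put $\mathsf A=I-k^{-1}\mathbf 1\mathbf 1^\top$ on $\mathbb R^O$. Since $|O|\le k/2$, the Neumann series shows that the entries of $\mathsf A^{-1}\varsigma_O$ are at most $2$ in absolute value. We have
$$\frac3{c_0}\,\xi_O=\mathsf A\big(\zeta_O+\theta\omega_j\mathsf A^{-1}\varsigma_O\big)-\frac1k\Big(\sum_{i\notin O}\zeta_i\Big)\mathbf 1,$$
where the sum runs over the unsampled clusters of the site. The last term is independent of the first and has the same law under both priors.

Let $n_j$ count the labeled observations in the clusters of $x_j$. Combining the sites of $x_j$, the sampled parameters are a randomized function of $\zeta+\omega_j\tau$ with $|\tau|^2\le4\theta^2n_j$. Only $\tau$ depends on the prior. By (14) and the triangle inequality, the two laws have squared Hellinger distance $\lesssim\theta^4n_j^2$.

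If $n_j\le1$, the two laws coincide, because $\omega_j\varsigma_i$ is a uniform sign under either prior. The bound is therefore $\lesssim\theta^4n_j(n_j-1)$ in all cases.

The parameters of different centers are independent, and the clusters of each center have total mass $O(\varrho h^d)$. The expected conditional squared Hellinger distance, on our event, is thus at most a constant times
$$\theta^4\sum_j\mathbb E\,n_j(n_j-1)\lesssim\theta^4J(n\varrho h^d)^2=c^2.$$
The total variation distance between the mixtures is $O(c)+o(1)$. This proves $\rho^*\gtrsim(h_0\wedge h_1)^\beta$. Every null law used in Steps 3–8 belongs to the model, which proves the last assertion of the theorem. $\square$

### B.6 Proof of Corollary 3.4

Validity follows from the union bound. There are $O(\log n)$ bandwidths, so each test has $L\lesssim\log\log n$. Whenever B.2 or B.5 uses $\Psi_h$, the grid contains a bandwidth in $[h,2h]$. By (5), enlarging the bandwidth does not increase $\Gamma$, so Theorem 2.1 gives separation $\lesssim h^\beta\log\log n$. In the remaining case the minimax rate is $n^{-a_0}$, which the aggregated supervised test attains within the stated factor. $\square$
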